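# A Counting Proof of the Violation Bound for Robust Sampled Convex Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tseng, Bitar, and Tang bounded the probability that the solution of a robust sampled convex program violates an ambiguous chance constraint over a Prokhorov ball. Their proof is a reduction to the scenario theorem of Campi and Garatti, which carries the difficulty. We give a short proof that does not use that theorem and covers degenerate programs. It consists of a generic relaxation of finitely many constraints, a comparison of coefficients in one identity, and the law of large numbers. For $n$ variables and $N \ge n$ samples, we assume a Borel uncertainty set, the usual measurability, and a unique optimal solution for each sample of size $N$. If $N = n$, any $n+1$ sampled constraints must also be jointly feasible; without this condition the bound can fail.**

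***Index Terms*—Chance constraints, scenario approach, Prokhorov metric, degeneracy, generating functions.**

## I. Introduction

Consider the *ambiguous chance constrained program*

$$\begin{aligned} \text{minimize} \quad & c^\top x \\ \text{subject to} \quad & x \in \mathcal{X} \\ & \mathbb{P}\{f(x,\delta) \le 0\} \ge 1-\epsilon, \quad \forall\, \mathbb{P} \in \mathcal{P}. \end{aligned} \tag{1}$$

The decision $x$ ranges over a closed convex set $\mathcal{X} \subseteq \mathbb{R}^n$, and each function $f(\cdot,\delta)$ is closed and convex. The random parameter $\delta$ takes values in $\Delta \subseteq \mathbb{R}^m$, and its law is known only to lie in a family $\mathcal{P}$.

When $\mathcal{P}$ consists of one law, the *scenario approach* of Calafiore and Campi [1] replaces the chance constraint by $N$ sampled constraints. Campi and Garatti [2] proved that the resulting solution is infeasible for (1) with probability at most a binomial tail, and that this bound is sharp; see also [3].

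When $\mathcal{P}$ is a Prokhorov ball of radius $r$, Erdoğan and Iyengar [4] sample from its center and enforce the constraint within distance $r$ of every sample. This gives a *robust sampled convex program* (RSCP). The main result of Tseng, Bitar, and Tang [5, Proposition 1] is that the binomial bound holds for the RSCP with $\epsilon - r$ in place of $\epsilon$. Their reduction to [2] is brief, so a real simplification must also replace the proof in [2].

### A. Contribution and Organization

We prove the bound of [5] from first principles. The case $r=0$ is the bound of [2]. The main idea is to classify subsets of a finite family of constraints by the constraints that are *active* at their solutions. After a generic relaxation, no point has more than $n$ active constraints, because a Lipschitz image of $\mathbb{R}^n$ has no volume in $\mathbb{R}^{n+1}$. A single count then treats all programs at once, with no support constraints, no reduction to a fully supported case, and no moment problem.

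Section II states the bound as Proposition 1 and compares its proof with earlier ones. Section III states the finite count as Lemma 1, and Section IV concludes. Both proofs are in the Appendix.

### B. Notation

We write $[M] = \{1,\dots,M\}$ and call a subset of $[M]$ with $N$ elements an *$N$-set*. A norm $\|\cdot\|$ on $\mathbb{R}^m$ is fixed, and $B_r(\delta)$ is the closed ball of radius $r$ about $\delta$. The set $\Delta$ is Borel, and $\mathcal{M}(\Delta)$ denotes its Borel probability measures.

## II. Robust Sampled Convex Programs

### A. Ambiguity Set

For $D \subseteq \Delta$, let $D^\gamma$ be the set of points of $\Delta$ at distance less than $\gamma$ from $D$. The Prokhorov metric is

$$\rho_p(\mathbb{P},\mathbb{Q}) := \inf\{\gamma > 0 : \mathbb{P}\{D\} \le \mathbb{Q}\{D^\gamma\} + \gamma \ \text{ for all Borel } D \subseteq \Delta\}.$$

Given $\mathbb{P}_0 \in \mathcal{M}(\Delta)$ and $r \ge 0$, take $\mathcal{P} = \{\mathbb{P} \in \mathcal{M}(\Delta) : \rho_p(\mathbb{P},\mathbb{P}_0) \le r\}$. Let $\mathcal{X}_\epsilon^r$ be the corresponding feasible set of (1).

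### B. The Sampled Program

Each $\delta \in \Delta$ determines a closed convex set

$$C(\delta) := \{x \in \mathcal{X} : f(x,z) \le 0 \ \text{ for all } z \in B_r(\delta) \cap \Delta\}.$$

For $N \ge n$ independent samples $\delta_1,\dots,\delta_N$ from $\mathbb{P}_0$, the RSCP is

$$\text{minimize} \quad c^\top x \qquad \text{subject to} \quad x \in C(\delta_1) \cap \dots \cap C(\delta_N). \tag{2}$$

**Assumption 1.** Program (2) has a unique optimal solution $\hat{x}_N^r$ for every $(\delta_1,\dots,\delta_N) \in \Delta^N$. If $N = n$, then also any $n+1$ of the sets $C(\delta)$, repetitions allowed, have a common point.

As in [2] and [5], measurability is taken for granted. We use it for $f(x,\cdot)$, for $\hat{x}_N^r$, and for the set $\{(x,\delta) : x \in C(\delta)\}$.

### C. Probabilistic Guarantee

Put $\Phi(\alpha) := 1$ for $\alpha \le 0$, and

$$\Phi(\alpha) := \sum_{i=0}^{n-1} \binom{N}{i} \alpha^i (1-\alpha)^{N-i}, \qquad 0 < \alpha \le 1.$$

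The following is the main result of [5]. It is proved in Appendix A.

**Proposition 1.** Let $0 \le \epsilon \le 1$, $r \ge 0$, and $N \ge n$. Under Assumption 1,

$$\mathbb{P}_0^N\{\hat{x}_N^r \notin \mathcal{X}_\epsilon^r\} \le \Phi(\epsilon - r).$$

We do not need the nonempty interior assumed in [5]. Our formulation differs from the printed one in three other details, each of which excludes a counterexample.

First, the sum defining $\Phi$ is misprinted in [5] as starting at $i=1$. The term $i=0$, present in [2], is needed. Minimizing $x \in \mathbb{R}$ subject to $x \ge \delta_i$, with $r=0$ and uniform samples on $[0,1]$, gives failure probability $(1-\epsilon)^N$.

Second, the clause for $N=n$ is automatic if the assumption of [5] is imposed at every sample size, as it is in [2]. It cannot be omitted if only one size is covered. Take $n=N=1$, $r=0$, $\mathcal{X}=\mathbb{R}$, $c=1$, $f(x,\delta)=|x-\delta|-1$, and $\mathbb{P}_0$ uniform on $\Delta=\{0,3\}$. The solution never lies in $\mathcal{X}_{1/4}^0$, although $\Phi(1/4)=3/4$.

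Third, some regularity of $\Delta$, left implicit in [5], is needed. Split $[0,1]$ into sets $E$ and $E'$ of full outer measure, and let $\Delta=(E\times\{0\})\cup(E'\times\{r\})$ in the Euclidean plane, with $0<r<\epsilon<1$. The uniform laws on the two rows are within Prokhorov distance $r$, yet no ball $B_r(\delta)$ centered in the lower row meets the upper row. Sampling from the lower row therefore never enforces a constraint placed on the upper one.

### D. Comparison with Earlier Proofs

The proof in [2], on which [5] rests, has four stages.

1. There are at most $n$ *support constraints*, that is, constraints whose removal changes the solution [1].
2. If there are always exactly $n$, the law of the violation probability is identified from its moments.
3. A *nondegenerate* program, whose support constraints determine its solution, is dominated by an auxiliary problem with exactly $n$ determining constraints.
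4. A general program is "heated" by random translations of its constraints. One proves that the heated program is almost surely nondegenerate, and then passes to the limit as the translations shrink.

Later work gives other forms of stages 2 and 3. Calafiore [3], [6, Corollary 4.6] pads the support using auxiliary random labels, and Campi and Garatti [7] use duality for a generalized moment problem. These steps still require nondegeneracy. Moreover, stage 1 alone is not enough to remove that requirement: the bound can fail for degenerate decision rules that are known only to be determined by $n$ samples [8]. Table I shows what replaces each stage here.

**TABLE I.** The classical proof and the present one

| Classical stage | Replacement in Appendix B |
|---|---|
| Bound on support constraints; nondegeneracy after heating | One null set is avoided, giving (6) |
| Limit of the heated programs | One constant $\tau$ is fixed by compactness, giving (5) |
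| Moment problem; padding or duality | Coefficients are compared in (8) |

Several ingredients are borrowed. The reformulation through $C(\delta)$ is that of [5]. We add an approximation by compact sets, since the infimum defining $\rho_p$ need not be attained. Perturbing the constraints is the idea behind stage 4, and lexicographic tie-breaking is standard. Counting subsets of a finite family by their bases and violators goes back to Clarkson [9] and to Gärtner and Welzl [10], whose results for nondegenerate problems are the closest precedent for Lemma 1. Calafiore [8] also passes from a finite population to independent samples, for a more general bound that has one more binomial term.

The contribution here is the use of active sets together with the dimension count, which makes a proof of nondegeneracy unnecessary, and the coefficient comparison, which makes padding unnecessary. We claim no novelty for dropping the interior assumption. According to [8, Section 1.2], Zhang and Yang have done so for scenario programs with a unique optimizer at every sample size. We have not seen their proof, and the comparison above does not cover it.

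## III. Sampling from a Finite Family

Proposition 1 is the limit of the following deterministic statement, proved in Appendix B.

**Lemma 1.** Let $M \ge N \ge n$, and let $C_1,\dots,C_M \subseteq \mathbb{R}^n$ be closed convex sets with a common point. Suppose that $c^\top x$ has a unique minimizer $x_S$ on $\bigcap_{i \in S} C_i$ for each $N$-set $S$. Then, for each integer $0 \le k \le M-n$, the number of $N$-sets $S$ for which $x_S$ lies outside more than $k$ of the sets $C_j$ is at most

$$\sum_{i=0}^{n-1} \binom{n+k}{i}\binom{M-n-k}{N-i}. \tag{3}$$

The sum (3) counts the $N$-sets with fewer than $n$ elements in $[n+k]$. Divided by $\binom{M}{N}$, it is the hypergeometric counterpart of $\Phi$. The lemma thus also gives a guarantee for sampling constraints without replacement.

## IV. Conclusion

Under Assumption 1, the violation bound for robust sampled convex programs follows from a finite count in which degenerate programs need no separate treatment. The dimension enters that count only as a limit on the number of simultaneously active relaxed constraints. It would be useful to identify structured programs for which this limit is smaller than $n$, since the same count would then give a smaller bound.

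## Appendix

### A. Proof of Proposition 1

Let $V(x) := \mathbb{P}_0\{\delta : x \notin C(\delta)\}$. Fix $x \in \mathcal{X}$, $\mathbb{P} \in \mathcal{P}$, and a compact set $D \subseteq \{z \in \Delta : f(x,z) > 0\}$. For every $\gamma > r$ we have $\mathbb{P}\{D\} \le \mathbb{P}_0\{D^\gamma\} + \gamma$. If $\delta$ lies in all these sets $D^\gamma$, then $B_r(\delta)$ meets $D$ by compactness, so $x \notin C(\delta)$. Letting $\gamma \downarrow r$ gives $\mathbb{P}\{D\} \le V(x) + r$. By inner regularity,

$$\mathbb{P}\{f(x,\delta) > 0\} \le V(x) + r.$$

With $\alpha := \epsilon - r$, it therefore suffices to show that $\mathbb{P}_0^N\{V(\hat{x}_N^r) > \alpha\} \le \Phi(\alpha)$. This is trivial unless $0 < \alpha < 1$.

Extend the sample to an infinite independent sequence with common law $\mathbb{P}_0$, and put $C_j := C(\delta_j)$. By Assumption 1, any $n+1$ of these convex sets meet. Helly's theorem states that every finite subfamily then has a common point. Hence Lemma 1 applies to $C_1,\dots,C_M$ for each $M \ge N$.

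Let $Z_M$ be the number of $j \in [M]$ with $\hat{x}_N^r \notin C_j$, and let $k = \lfloor \alpha M \rfloor$. By symmetry, every $N$-set has the same probability of being counted in Lemma 1 as the set $[N]$. Taking expectations gives, for large $M$,

$$\Pr\{Z_M > \alpha M\} \le \binom{M}{N}^{-1} \sum_{i=0}^{n-1} \binom{n+k}{i}\binom{M-n-k}{N-i}. \tag{4}$$

As $M \to \infty$, the right side tends to $\Phi(\alpha)$ term by term. The strong law of large numbers, applied conditionally on $\delta_1,\dots,\delta_N$, gives $Z_M/M \to V(\hat{x}_N^r)$ almost surely. By Fatou's lemma,

$$\mathbb{P}_0^N\{V(\hat{x}_N^r) > \alpha\} \le \liminf_{M\to\infty} \Pr\{Z_M > \alpha M\} \le \Phi(\alpha). \qquad \blacksquare$$

### B. Proof of Lemma 1

*(i) Relaxation.* Let $d_i(x)$ be the Euclidean distance from $x$ to $C_i$, which is convex and Lipschitz in $x$. Let $K$ be a closed ball containing every $x_S$ and a common point of the $C_i$.

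If $S$ is an $N$-set and $x_S \notin C_j$, the continuous function

$$x \mapsto \max\Big\{c^\top(x - x_S),\ \max_{i \in S \cup \{j\}} d_i(x)\Big\}$$

is positive everywhere, by uniqueness of $x_S$. Choose $\tau > 0$ below its minimum on $K$ for each of the finitely many such pairs $(S,j)$. For these pairs and all $x \in K$,

$$c^\top x \le c^\top x_S \ \text{ and } \ \max_{i \in S} d_i(x) \le \tau \quad \Longrightarrow \quad d_j(x) > \tau. \tag{5}$$

Any $n+1$ of the functions $d_i$ define a Lipschitz map $\mathbb{R}^n \to \mathbb{R}^{n+1}$. Its image is a null set, since a unit cube splits into $\ell^n$ subcubes whose images each have volume $O(\ell^{-n-1})$. Almost every $t \in (0,\tau)^M$ therefore has the property that

$$\text{no } x \in \mathbb{R}^n \text{ satisfies more than } n \text{ of the equations } d_i(x) = t_i. \tag{6}$$

Fix such a $t$.

*(ii) Active sets.* Order the points $x \in \mathbb{R}^n$ lexicographically by the vector $(c^\top x, x)$. For $S \subseteq [M]$ of any size, let $y_S$ be the first point of the nonempty compact convex set

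$$F_S := \{x \in K : d_i(x) \le t_i \ \text{ for all } i \in S\}.$$

Let $A(S) := \{i \in S : d_i(y_S) = t_i\}$ be the active set. By (6), $|A(S)| \le n$. Moreover, $y_{A(S)} = y_S$. Otherwise $y_{A(S)}$ would precede $y_S$, and a short step from $y_S$ toward $y_{A(S)}$ would give an earlier point of $F_S$.

Let $\mathcal{A}$ be the family of all the sets $A(S)$. For $A \in \mathcal{A}$, put

$$W(A) := \{j \in [M] \setminus A : d_j(y_A) \ge t_j\}, \qquad w(A) := |W(A)|.$$

Then, for $A \in \mathcal{A}$ and $S \subseteq [M]$,

$$A(S) = A \quad \Longleftrightarrow \quad A \subseteq S \ \text{ and } \ S \cap W(A) = \emptyset. \tag{7}$$

The forward implication follows from $y_{A(S)} = y_S$. Conversely, the right side gives $y_A \in F_S \subseteq F_A$, so $y_S = y_A$. At this point the constraints in $A$ are active because $A \in \mathcal{A}$, and those in $S \setminus A$ are inactive because $S$ avoids $W(A)$.

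If $S$ is an $N$-set, then $x_S \in F_S$, so $c^\top y_S \le c^\top x_S$. By (5) with $x = y_S$, every $j$ with $x_S \notin C_j$ belongs to $W(A(S))$. It thus suffices to bound the number of $N$-sets with $w(A(S)) > k$.

*(iii) Counting.* Form a random subset of $[M]$ by omitting each index independently with probability $q$. By (7), its active set equals $A$ with probability $(1-q)^{|A|} q^{w(A)}$. These probabilities sum to one. Dividing by $(1-q)^n$ gives the power series identity

$$\sum_{A \in \mathcal{A}} \frac{q^{w(A)}}{(1-q)^{n-|A|}} = \frac{1}{(1-q)^n} = \sum_{j \ge 0} \binom{n+j-1}{n-1} q^j. \tag{8}$$

Since $|A| \le n$, each term on the left has nonnegative coefficients, and it starts in degree $w(A)$. Hence, coefficient by coefficient,

$$\sum_{A :\, w(A) > k} \frac{q^{w(A)}}{(1-q)^{n-|A|}} \ \le\ \sum_{j > k} \binom{n+j-1}{n-1} q^j.$$

Multiply both sides by $(1-q)^{-(N-n+1)}$, which also has nonnegative coefficients, and take the coefficient of $q^{M-N}$. Using $(1-q)^{-(a+1)} = \sum_{s \ge 0} \binom{a+s}{a} q^s$, we obtain

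$$\sum_{A :\, w(A) > k} \binom{M - |A| - w(A)}{N - |A|} \ \le\ \sum_{j=k+1}^{M-N} \binom{n+j-1}{n-1}\binom{M-n-j}{N-n}.$$

By (7), the left side is the number of $N$-sets with $w(A(S)) > k$. On the right, the term with index $j$ counts the $N$-sets whose $n$th smallest element is $n+j$. The right side therefore counts the $N$-sets with fewer than $n$ elements in $[n+k]$, and so equals (3). $\blacksquare$
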